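# The Exact Total Variation Rate of Asymptotic Normality of the Entire Frequency Polygon for β-Mixing Random Fields with Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the normal approximation of the frequency polygon as a whole curve, on a compact interval where the density is bounded away from zero and which does not carry all the mass. The data are $n$ observations of a stationary random field on $Z^N$. The field is assumed to admit a Nummelin-type splitting that has bounded conditional densities and is β-mixing with polynomial exponent $\theta>4N$. This covers classes of Gaussian, Markov and hidden random fields.

For every such field and all bin widths $b\to0$ with $nb\to\infty$, the total variation distance between the polygon and its rounded Gaussian counterpart has exact order $\min\{1,(nb^2)^{-1/2}\}$. If the marginal and pair densities have uniformly bounded second derivatives, we also couple the unnormalized empirical process to a Gaussian process within $C\log n$, outside an event of probability $O(n^{-1/2})$. This is the Komlós-Major-Tusnády rate. Both results follow from a total variation bound of optimal order $n^{-1/2}$ between the order statistics of the field and those of an explicit two-stage sample.

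## Keywords

Frequency Polygon, Berry-Esseen Bound, Total Variation, Strong Approximation, Mixing Random Field

## 1. Introduction

Let $\{X_{\mathbf i}:\mathbf i\in Z^N\}$ be a strictly stationary real random field with marginal density $f$. It is observed on the box $\Lambda=\{\mathbf i:1\le i_k\le n_k\}$, which has $n=n_1\cdots n_N$ sites. The ratios $n_j/n_k$ stay bounded as $n\to\infty$. We write $d_{TV}(\xi,\xi')=\sup_B|P(\xi\in B)-P(\xi'\in B)|$, and $\mathrm{KL}$ for relative entropy.

For a field $Y$ and finite sets of sites $S,S'$, let $\beta_Y(S,S')$ be the total variation distance between the joint law of $(Y_S,Y_{S'})$ and the product of its marginals. Our mixing condition is

$$\beta_Y(S,S')\le C\min\{\mathrm{Card}(S),\mathrm{Card}(S')\}\,\mathrm{dist}(S,S')^{-\theta}.\tag{1}$$

The frequency polygon attains the mean square rate of a kernel estimator while using only bin counts (Scott [1]). For mixing fields, its asymptotic normality at a fixed point is due to Carbon *et al.* [2] and El Machkouri [3]. Yang *et al.* [4] asked how fast this limit is reached, with confidence statements in view. At the optimal bin width $b\asymp n^{-1/5}$ they gave the pointwise rate $n^{-2/(5(1+3N))}$ under exponential mixing. A pointwise bound for kernel estimators is in [5].

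A density estimate is used as a curve, so one wants the accuracy of the normal approximation for every event concerning the curve. For independent data there are two answers. Carter [6] and Ouimet [7] compared multinomial and normal laws in total variation, the latter obtaining $d/\sqrt n$ for $d$ comparable cells. Komlós, Major and Tusnády [8] coupled the unnormalized empirical process to a Gaussian process within $O(\log n)$.

Under mixing, the known errors are much larger. Strong approximation of the empirical process goes back to Berkes and Philipp [9], and for β-mixing sequences Dedecker *et al.* [10] reached $n^{1/3}$ up to logarithms. Neumann [11] coupled a time series to an independent sample so that they differ in $O(\sqrt n\log n)$ well spread points. Han and Niles-Weed [12] bounded the $\chi^2$ divergence between a randomly permuted independent sample and an i.i.d. one.

This paper recovers both rates of the independent case for random fields, in every dimension and under polynomial mixing. It also proves that the total variation rate is exact for each field in the class. The assumptions are stronger than those of [4] and [10], and Remark 1 says how.

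The proof uses splitting in the sense of Nummelin [13], in the role played by the conditional Cramér condition of Götze and Hipp [14]. It also uses Lindeberg replacement, the telescoping of Tikhomirov [15], and Hoeffding's variance formula [16], which is applied to permuted samples in [12] as well. The new steps are to carry out the replacement on the law of the whole unordered sample, and to aim it at a two-stage sample to which the classical theorems apply.

Section 2 states the results, Section 3 contains the lemmas, and Section 4 the proofs. Positive constants $c,C$ depend only on the constants in the assumptions, and $n$ is taken large.

## 2. Main Results

Let $v_k$ count the observations in the bin $I_k=[(k-1)b,kb)$, where $b=b_n$. For $x\in[(k-1/2)b,(k+1/2)b)$ the frequency polygon is

$$f_n(x)=\Big(\frac12+k-\frac xb\Big)\frac{v_k}{nb}+\Big(\frac12-k+\frac xb\Big)\frac{v_{k+1}}{nb}.\tag{2}$$

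Fix a compact interval $J$ with $0<\inf_Jf\le\sup_Jf<\infty$ and $P(X_{\mathbf 0}\notin J)>0$. Put $\bar X_{\mathbf i}=X_{\mathbf i}$ if $X_{\mathbf i}\in J$, and $\bar X_{\mathbf i}=\dagger$ otherwise, where $\dagger$ is a fixed point to the right of $J$. Let $\mu$ be the law of $\bar X_{\mathbf 0}$ on $\mathbb X=J\cup\{\dagger\}$. Norms $\|\cdot\|_q$ refer to $\mu$ or its powers.

**Assumption (A1)** There is a strictly stationary field $Y$ with values in $\mathbb X\cup\{*\}$ such that replacing each $*$ by an independent draw from $\mu$ gives a field with the law of $\bar X$. Moreover $P(Y_{\mathbf 0}=*)\ge\gamma$ for some $\gamma\in(0,1/2]$.

**Assumption (A2)** $P(Y_{\mathbf 0}\in B\mid Y_{\mathbf j},\mathbf j\ne\mathbf 0)\le M\mu(B)$ a.s. for all Borel $B\subset\mathbb X$.

**Assumption (A3)** $Y$ satisfies (1) with $\theta>4N$.

The next assumption is used only for strong approximation.

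**Assumption (A4)** The density $f$ and the densities of $(X_{\mathbf 0},X_{\mathbf v})$, $\mathbf v\ne\mathbf 0$, are uniformly bounded in $C^2(J)$ and $C^2(J^2)$ respectively.

**Proposition 1.** *Assumptions (A1)-(A3) hold for every compact interval $J$ in each of the following cases.*

*1) Given a stationary field $W$ that satisfies (1) with $\theta>4N$, the $X_{\mathbf i}$ are independent with densities $q(\cdot\mid W_{\mathbf i})$. Here $q$ is bounded, positive, and continuous in its first argument.*

*2) $X$ is Gaussian, with spectral density bounded away from zero and covariances $O(\|\mathbf v\|^{-\rho})$, $\rho>9N/2$. In this case (A4) also holds.*

*3) $X$ is a Markov field of finite range that satisfies (1) with $\theta>4N$, and its one-site conditional density is bounded, positive and jointly continuous.*

We now define the comparison sample. Let $1+\kappa_{\mathbf v}$ be the density of $(\bar X_{\mathbf 0},\bar X_{\mathbf v})$ with respect to $\mu^2$, and put

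$$K_n=\frac1n\sum_{\mathbf i,\mathbf j\in\Lambda,\ \mathbf i\ne\mathbf j}\kappa_{\mathbf j-\mathbf i}.$$

We identify kernels with operators on $L^2(\mu)$. Then $K_n1=0$, and for centred $u$,

$$\mathrm{Var}\sum_{\mathbf i\in\Lambda}u(\bar X_{\mathbf i})=n\langle(I+K_n)u,u\rangle.\tag{3}$$

Set

$$m=\lfloor\gamma n/2\rfloor,\qquad r=n-2m,\qquad D=\Big(I+\frac nrK_n\Big)^{1/2}-I.\tag{4}$$

Lemma 1 shows that $D$ is a well defined symmetric kernel. Write $D_x=D(x,\cdot)$. For a function $w$, let $\bar w$ be obtained by truncating its values to $[-1/4,1/4]$ and then subtracting the $\mu$-mean. Thus $|\bar w|\le1/2$.

The *two-stage sample* $\xi_1,\dots,\xi_n$ is drawn as follows. First $\xi_1,\dots,\xi_{r+m}$ are i.i.d. with law $\mu$. Given these, the last $m$ points are i.i.d. with $\mu$-density

$$g=1+\bar w,\qquad w=\frac1m\sum_{j\le r}D_{\xi_j}.\tag{5}$$

**Theorem 1.** *Suppose that (A1)-(A3) hold. Let $\bar X_{(\cdot)}$ and $\xi_{(\cdot)}$ be the vectors of order statistics of $(\bar X_{\mathbf i})_{\mathbf i\in\Lambda}$ and of the two-stage sample. Then*

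$$d_{TV}(\bar X_{(\cdot)},\xi_{(\cdot)})\le Cn^{-1/2}.\tag{6}$$

*The same holds with any Borel subset of the line as state space $\mathbb X$, and $C$ does not depend on $(\mathbb X,\mu)$. In every dimension there is a field satisfying the assumptions for which the distance is at least $cn^{-1/2}$.*

Let $[z]$ denote coordinatewise rounding of a vector $z$ to the nearest integers.

**Theorem 2.** *Suppose that (A1)-(A3) hold, $b\to0$ and $nb\to\infty$. Let $V$ be the vector of counts in any $d=d_n\ge1$ bins contained in $J$. Let $Z$ be Gaussian with the mean and covariance of $V$. Then, for large $n$,*

$$c\min\Big\{1,\sqrt{\frac d{nb}}\Big\}\le d_{TV}(V,[Z])\le C\sqrt{\frac d{nb}}.\tag{7}$$

For $t\in J$ let $\phi_t$ be the indicator of $[\min J,t)$ minus its $\mu$-mean, and put $\mathbb F_n(t)=\sum_{\mathbf i\in\Lambda}\phi_t(\bar X_{\mathbf i})$.

**Theorem 3.** *Suppose that (A1)-(A4) hold. For each box $\Lambda$, the sample can be coupled with a centred Gaussian process $G_n$ having the covariance of $\mathbb F_n$ so that*

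$$P\Big(\sup_{t\in J}|\mathbb F_n(t)-G_n(t)|>C\log n\Big)\le Cn^{-1/2}.\tag{8}$$

Let $J_n$ be the interval between the midpoints of the first and last bins contained in $J$. Take all these bins in Theorem 2. Define the Gaussian polygon $g_n$ and its rounded version $g_n^\#$ on $J_n$ by putting $Z$ and $[Z]$ in place of the counts in (2). Let

$$S_n(x)=\frac{f_n(x)-Ef_n(x)}{\sqrt{\mathrm{Var}f_n(x)}},$$

and let $S_n^G$ be the same expression for $g_n$.

**Corollary 1.** *Suppose that (A1)-(A3) hold, $b\to0$ and $nb\to\infty$.*

*1) As random curves on $J_n$,*

$$d_{TV}(f_n,g_n^\#)\asymp\min\{1,(nb^2)^{-1/2}\}.$$

*In particular, the distance tends to zero if and only if $nb^2\to\infty$.*

*2) $\sup_{x\in J_n}\sup_u|P(S_n(x)\le u)-\Phi(u)|\le C(nb)^{-1/2}$.*

*3) If (A4) also holds, there is a coupling in which $\sup_{J_n}|f_n-g_n|\le C\log n/(nb)$ outside an event of probability $Cn^{-1/2}$. One coupling and one exceptional event serve all bin widths. Moreover,*

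$$\sup_u\Big|P\big(\sup_{J_n}|S_n|\le u\big)-P\big(\sup_{J_n}|S_n^G|\le u\big)\Big|\le C(\log n)^{3/2}(nb)^{-1/2}.$$

For $b\asymp n^{-1/5}$ the three distributional rates are $n^{-3/10}$, $n^{-2/5}$ and $n^{-2/5}(\log n)^{3/2}$, whatever $N$ is.

**Remark 1.** Compared with [4], we use β-mixing in place of α-mixing, condition on all other sites in (A2), and add (A1). Some condition like (A1) is needed, as Remark 2 in Section 4 shows. We standardize by the exact variance, since the asymptotic variance used in [4] can contribute an error of order $b$ even for independent data. Theorem 3 concerns one sample size at a time, whereas [10] gives an almost sure approximation and needs no densities.

## 3. Lemmas

Assume (A1)-(A3). Number the sites $\mathbf i_1,\dots,\mathbf i_n$ of $\Lambda$ lexicographically. Let $\Omega$ be the event that, for every $k\le n$, at least $\gamma k-m/3$ of the first $k$ sites carry $*$. Put $w_l=m^{-1}\sum_{j\le l}D_{\xi_j}$ for $0\le l\le r$.

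**Lemma 1.** *For $1\le q\le4$,*

$$\|\kappa_{\mathbf v}\|_q\le C\|\mathbf v\|^{-\theta/q},\qquad \gamma I\le I+K_n\le CI,\qquad\|D\|_4\le C,\tag{9}$$

$$E\|w_l\|_4^4\le Cn^{-2},\qquad E\|w_l-\bar w_l\|_q^q\le Cn^{-2},\qquad P(\Omega^c)\le Cn^{-4}.\tag{10}$$

**Proof.** By (A1) and (A2), $-1\le\kappa_{\mathbf v}\le M$. By (A3), $\|\kappa_{\mathbf v}\|_1\le C\|\mathbf v\|^{-\theta}$. This gives the first bound, and $\|K_n\|_4\le C$ follows since $\theta>4N$. The expected conditional variance of the sum in (3), given $Y$, is at least $\gamma n\|u\|_2^2$. Hence $I+K_n\ge\gamma I$.

As $r\ge(1-\gamma)n$, the operator $\tilde K=(n/r)K_n$ satisfies $\tilde K\ge-I$, so (4) makes sense. Writing $\circ$ for composition, we have

$$D=\tilde K\circ(2I+D)^{-1},\qquad\|(2I+D)^{-1}\|_{op}\le1,\qquad D+\tfrac12D\circ D=\tfrac12\tilde K.\tag{11}$$

Thus $|D\circ D(x,y)|\le\|\tilde K(x,\cdot)\|_2\|\tilde K(y,\cdot)\|_2$, and $\|D\|_4\le C$ follows.

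For each $y$, the variables $D_{\xi_j}(y)$, $j\le r$, are i.i.d. and centred. Hence $E\|w_l\|_4^4\le3l^2m^{-4}\|D\|_4^4$. Also

$$\|w_l-\bar w_l\|_q^q\le2^q\int_{|w_l|>1/4}|w_l|^qd\mu\le C\|w_l\|_4^4.$$

Finally, any $j\le8$ sites with diameter $t>0$ split into two groups at distance at least $t/7$. The joint cumulant of the indicators of $*$ at these sites is therefore $O(t^{-\theta})$. For $2\le j\le8$, the $j$th cumulant of the number of stars among the first $k$ sites is thus bounded in modulus by

$$Cn\sum_{1\le t\le Cn^{1/N}}t^{(j-1)N-1-\theta}\le Cn\max\{1,n^{j-5}\}\le Cn^{j/2}.$$

Its eighth central moment is $O(n^4)$. So it falls below $\gamma k-m/6$ with probability $O(n^{-4})$. Apply this to the boundedly many multiples $k\le n$ of $\lfloor m/6\rfloor$, and use monotonicity in $k$. ∎

We need a calculus for permuted samples. Let $\mathcal M_0=R$. For $j\ge1$, let $\mathcal M_j$ consist of the finite symmetric signed measures on $\mathbb X^j$ that vanish when any one coordinate is integrated out. Measures are identified with their $\mu^j$-densities when these exist. Under the symmetrized tensor product, $\bigoplus_j\mathcal M_j$ is a commutative algebra. *In Lemmas 2-4 and the proof of (6), products and powers of its elements are taken in this algebra.*

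For $a=\sum_{j\le t}a_j$ with $a_j\in\mathcal M_j$, put

$$\langle a\rangle_t=\sum_j\mathrm{Sym}(a_j\otimes\mu^{t-j}),$$

and let $|a|_t$ be the total variation norm of this measure on $\mathbb X^t$.

A *factor* is an element $1+(\rho-\mu)$ with $\rho$ a probability measure. If $\Pi$ is a product of at most $t$ factors, then $\langle\Pi\rangle_t$ is a probability law: draw one point from each $\rho$, complete the sample from $\mu$, and permute it at random. Put $z_x=\delta_x-\mu$ and $z_*=0$.

Let $s=\lfloor m/4\rfloor$. Call a product of at most $n-2s$ factors *short*, and use the same word for averages of such products.

**Lemma 2.** *We have $|aa'|_{t+t'}\le|a|_t|a'|_{t'}$. If $a\in\mathcal M_j$ has a density and $\Pi$ is short, then*

$$|a\Pi|_{n-s}\le|a|_s\le\min\{\|a\|_1,\ C_jn^{-j/2}\|a\|_2\}.\tag{12}$$

**Proof.** The first claim holds because $\langle aa'\rangle_{t+t'}=\mathrm{Sym}(\langle a\rangle_t\otimes\langle a'\rangle_{t'})$. It gives the first inequality in (12). The density of $\langle a\rangle_s$ is the U-statistic with the completely degenerate kernel $a$. Its $L^1$ norm is at most $\|a\|_1$, and by orthogonality its $L^2$ norm is $\binom sj^{-1/2}\|a\|_2$. ∎

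Define

$$\nu_k=E\Big[1_\Omega\prod_{j\le k}(1+z_{Y_{\mathbf i_j}})\Big],\qquad\eta_l=E\Big[(1+\bar w_l)^m\prod_{j\le l}(1+z_{\xi_j})\Big],$$

$$a_k=\sum_{j<k}\mathrm{Sym}\,\kappa_{\mathbf i_j-\mathbf i_k},\qquad a^\circ=\frac n{2r}K_n.$$

Then $\langle\eta_r\rangle_n$ is the law of the permuted two-stage sample. Likewise $\langle\nu_n\rangle_n$ is the law of the permuted field sample, up to mass $P(\Omega^c)$.

Call $(k,l)$ *admissible* if $0\le k\le n$, $0\le l\le r$ and $|l-(1-k/n)r|\le2$. For such a pair, on $\Omega$, the number of factors other than $1$ in the product defining $\nu_k\eta_l$ is at most

$$(1-\gamma)k+m/3+l+m\le n-2m/3+2\le n-2s.$$

So this product and all its subproducts are short. The next two lemmas show that $\nu$ and $\eta$ obey the same kind of recursion.

**Lemma 3.** *If $(k,l)$ is admissible and $k\ge1$, then*

$$\big|\big(\nu_k-\nu_{k-1}(1+a_k)\big)\eta_l\big|_{n-s}\le Cn^{-3/2}.$$

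**Proof.** Give $\mathbf i_k$ the label $0$. Label the earlier sites $1,\dots,k-1$ in order of nondecreasing distance $d_t$ from it, so that $d_t\ge ct^{1/N}$. In these labels put

$$\zeta_t=z_{Y_t},\qquad c_t=E\zeta_0\zeta_t,\qquad\Pi_u=\eta_l\prod_{v>u}(1+\zeta_v).$$

By (A1), $E\zeta_0=0$ and $a_k=\sum_{t\ge1}c_t$. We must bound $E[1_\Omega(\zeta_0-a_k)\Pi_0]$. Using $\Pi_{u-1}-\Pi_u=\zeta_u\Pi_u$ repeatedly, with $t,u\ge1$, we get

$$(\zeta_0-a_k)\Pi_0=\Big(\zeta_0+\sum_t(\zeta_0\zeta_t-c_t)\Big)\eta_l+\sum_{t<u}(\zeta_0\zeta_t-c_t)\zeta_u\Pi_u-\sum_{u\le t}c_t\zeta_u\Pi_u.\tag{13}$$

Fix a measurable $G$ on $\mathbb X^{n-s}$ with $|G|\le1$. If $l+m+\mathrm{Card}\{v>u:Y_v\ne*\}\le n-2s$, set

$$\Gamma_u(x_1,x_2,x_3)=\int G\,d\langle z_{x_1}z_{x_2}z_{x_3}\Pi_u\rangle_{n-s}.$$

Otherwise set $\Gamma_u=0$; this does not happen on $\Omega$. The random function $\Gamma_u$ depends only on $(Y_v)_{v>u}$. It is bounded by $8$ and vanishes if any argument is $*$.

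For $\varphi\in L^2(\mu^3)$, the element $\int\varphi\,z_{x_1}z_{x_2}z_{x_3}\,d\mu^3$ is the orthogonal projection of $\varphi$ onto the symmetric completely degenerate kernels. By (12) and duality, for every configuration,

$$\|\Gamma_u\|_2\le Cn^{-3/2}.\tag{14}$$

On $\Omega$, integrate $G$ against (13), and take expectations. There are $O(n^2)$ bounded terms. After expressing the last two sums through $\Gamma_u$, we may therefore drop $1_\Omega$ at cost $O(n^{-2})$. The first part of (13) then has mean zero. With $Y'$ an independent copy of $Y$, what remains is

$$\sum_{t<u}E\big[\Gamma_u(Y_0,Y_t,Y_u)-\Gamma_u(Y_0',Y_t',Y_u)\big]-\sum_{u\le t}E\,\Gamma_u(Y_0',Y_t',Y_u).\tag{15}$$

Consider any joint law of the three arguments and of $(Y_v)_{v>u}$ in which groups of coordinates come from independent copies of $Y$, with distinct sites within each group. Applying (A2) to the three arguments in turn, and then (14), gives $E\Gamma_u^2\le CM^3n^{-3}$. For two such laws $P,P'$, the Cauchy-Schwarz inequality yields

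$$\Big|\int\Gamma_u\,d(P-P')\Big|\le Cn^{-3/2}d_{TV}(P,P')^{1/2}.\tag{16}$$

There are three cases.

- If $t<u$ and $d_t\le d_u/2$, the sites $0,t$ are at distance at least $d_u/2$ from all sites $v\ge u$. By (A3) and (16), the term is at most $Cn^{-3/2}d_u^{-\theta/2}$ in modulus.
- If $t<u$ and $d_t>d_u/2$, replace the first argument by a fresh independent copy in both expectations. Each law changes by at most $Cd_t^{-\theta}$, and both expectations become zero because $E\zeta_0=0$. The same bound follows.
- If $u\le t$, that replacement gives the bound $Cn^{-3/2}d_t^{-\theta/2}$.

Hence (15) is bounded by $Cn^{-3/2}\sum_{u\ge1}u^{1-\theta/(2N)}$. The series converges since $\theta>4N$. ∎

**Lemma 4.** *If $(k,l)$ is admissible and $l\ge1$, then*

$$\big|\nu_k\big(\eta_l-\eta_{l-1}(1+a^\circ)\big)\big|_{n-s}\le Cn^{-3/2}.$$

**Proof.** Write $\xi=\xi_l$, $g_0=1+\bar w_{l-1}$, $h=m(\bar w_l-\bar w_{l-1})$ and $\varepsilon=h-D_\xi$. Truncation and centring are contractions of $L^2$, so $\|h\|_2\le\|D_\xi\|_2$.

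Before centring, $\varepsilon$ is bounded pointwise by $|D_\xi|$. It vanishes wherever $|w_{l-1}|\le1/8$ and $|D_\xi|\le m/8$. So, for $q=1,2$, Hölder's inequality and (10) give

$$E\|\varepsilon\|_q^q\le CE\int|D_\xi|^q\big(|w_{l-1}|^{4-q}+|D_\xi/m|^{4-q}\big)d\mu\le Cn^{-(4-q)/2}.\tag{17}$$

Call a term negligible if, after multiplication by $\nu_k\prod_{j<l}(1+z_{\xi_j})$, its expected $|\cdot|_{n-s}$ norm is $O(n^{-3/2})$. Each $g_t=g_0+th/m$, $0\le t\le1$, is a factor. Taylor's formula reads

$$g_1^m=g_0^m+hg_0^{m-1}+\frac{m-1}{2m}h^2g_0^{m-2}+\frac{(m-1)(m-2)}{2m^2}\int_0^1(1-t)^2h^3g_t^{m-3}dt.$$

Multiply by the factor $1+z_\xi$, and apply (12).

- The remainder is negligible because $E\|D_\xi\|_2^3\le C$.
- Replacing $h$ by $D_\xi$ in the linear term costs $E\|\varepsilon\|_1\le Cn^{-3/2}$.
- The same replacement in the quadratic term costs $Cn^{-1}E[\|\varepsilon\|_2\|D_\xi\|_2]\le Cn^{-3/2}$.

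Now average over $\xi$. We have

$$Ez_\xi=ED_\xi=0,\qquad E[z_\xi D_\xi]=D,\qquad E[D_\xi D_\xi]=D\circ D.$$

The element $E[z_\xi D_\xi D_\xi]\in\mathcal M_3$ is the projection of the kernel $D(x,y)D(x,y')$. Its $L^2$ norm is at most $\|D\|_4^2$, so its contribution is negligible. We are left with

$$g_0^m+Dg_0^{m-1}+\frac{m-1}{2m}(D\circ D)g_0^{m-2}.$$

Raising the last two exponents to $m$ adds terms containing $D\bar w_{l-1}$ or $(D\circ D)\bar w_{l-1}$. These lie in $\mathcal M_3$ and are bounded in $L^2$, so they are negligible. Replacing $(m-1)/m$ by $1$ costs $O(n^{-2})$. By (11), the result is $g_0^m(1+a^\circ)$. ∎

The last lemma is an entropy version of the bounds in [6] and [7], allowing unequal cells. Let $\mu=(p_0,\dots,p_d)$ be a positive probability vector. Let $\Sigma$ be the covariance of coordinates $1,\dots,d$ of one multinomial trial. For $y\in R^d$ put $y_0=-\sum_{l\ge1}y_l$. The standard identities are

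$$\det\Sigma=\prod_{l=0}^dp_l,\qquad\|y\|_\Sigma^2:=y^T\Sigma^{-1}y=\sum_{l=0}^d\frac{y_l^2}{p_l}.$$

Put $A=\sum_{l=1}^d(p_l^{-1}+p_0^{-1})$. If $U$ is uniform on $[-1/2,1/2]^d$, then $E\|U\|_\Sigma^2=A/12$.

**Lemma 5.** *Let $W$ consist of coordinates $1,\dots,d$ of a multinomial vector with $t$ trials and probabilities $q_l=p_l(1+h_l)$, where $|h_l|\le1/2$. Let $U$ be independent of $W$. For every $y\in R^d$,*

$$\mathrm{KL}\big(W+U\,\big\|\,\mathcal N(EW+y,t\Sigma)\big)\le\frac{3A}t+\frac12\sum_{l=0}^dh_l^2+\frac{\|y\|_\Sigma^2}{2t}.$$

**Proof.** The function $\psi(x)=\log\Gamma(x+1)$ has positive fourth derivative, so it dominates its cubic Taylor polynomial at $\lambda=tq_l$. Also $\psi''(\lambda)\ge1/(\lambda+1)$ and $|\psi'''(\lambda)|\le\lambda^{-2}$. With Stirling's bounds this gives, for $0\le l\le d$,

$$E\log W_l!\ge\lambda\log\lambda-\lambda+\tfrac12\log(2\pi\lambda)+\tfrac12(1-q_l)-\frac2{3\lambda}.$$

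The entropy $H(W)=-\log t!-t\sum q_l\log q_l+\sum E\log W_l!$ therefore satisfies

$$H(W)\ge\tfrac12\log\Big((2\pi et)^d\prod_{l=0}^dq_l\Big)-\sum_{l=0}^d\frac1{tq_l}.$$

The differential entropy of $W+U$ is $H(W)$. So the relative entropy equals

$$-H(W)+\tfrac12\log\Big((2\pi t)^d\prod_{l=0}^dp_l\Big)+\frac12\sum_{l=0}^d\frac{q_l(1-q_l)}{p_l}+\frac{A/12+\|y\|_\Sigma^2}{2t}.$$

Finish with $\sum q_l(1-q_l)/p_l\le d+\sum h_l$ and $h_l-\log(1+h_l)\le h_l^2$. ∎

## 4. Proofs

**Proof of Theorem 1** We exchange sites of the field for points of the two-stage sample. The $a_k$ vary near the boundary of the box, and a correcting factor keeps track of this. Put

$$R_{k,l}=\sum_{j>k}a_j-la^\circ,\qquad e(R)=\sum_{j=0}^N\frac{R^j}{j!},\qquad H_{k,l}=\nu_k\,\eta_l\,e(R_{k,l}).$$

Since $\sum_ja_j=nK_n/2=ra^\circ$, we have $H_{0,r}=P(\Omega)\eta_r$ and $H_{n,0}=\nu_n$.

Let $a_\infty$ be the sum of $\mathrm{Sym}\,\kappa_{\mathbf v}$ over lexicographically negative $\mathbf v$. At most $C\|\mathbf v\|n^{1-1/N}$ sites leave $\Lambda$ under translation by $\mathbf v$. By (9),

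$$\sum_j\|a_j-a_\infty\|_2\le Cn^{1-1/N}\sum_{\mathbf v\ne\mathbf 0}\|\mathbf v\|^{1-\theta/2}\le Cn^{1-1/N}.$$

Hence $\|R_{k,l}\|_2\le Cn^{1-1/N}$ for admissible pairs.

Let $R=R_{k,l}$, and let $a$ be $a_k$ or $a^\circ$. Then $\|a\|_2\le C$, and Lemma 2 gives $|a^iR^j|_s\le Cn^{-i-j/N}$ for $i,j\le N$. Apart from $aR^N/N!$, every monomial of $(1+a)e(R)-e(R+a)$ contains $a^2$. Thus

$$|e(R)|_s\le C,\qquad|(1+a)e(R)-e(R+a)|_s\le Cn^{-2}.\tag{18}$$

Now

$$H_{k,l}-H_{k-1,l}=\big(\nu_k-\nu_{k-1}(1+a_k)\big)\eta_le(R)+\nu_{k-1}\eta_l\big((1+a_k)e(R)-e(R+a_k)\big).$$

By Lemmas 2 and 3 and (18), its $|\cdot|_n$ norm is $O(n^{-3/2})$. Lemma 4 gives the same bound for $H_{k,l}-H_{k,l-1}$. The pairs $(0,r)$ and $(n,0)$ are joined by $n+r$ unit steps through admissible pairs. Therefore $|\nu_n-P(\Omega)\eta_r|_n\le Cn^{-1/2}$, which proves (6). No constant involved $(\mathbb X,\mu)$.

For optimality, first let $N=1$, and let $T_i,e_i$ be independent fair signs. Call $i$ a *head* if $(T_{i-2},T_{i-1},T_i)=(-1,-1,1)$. Heads are at least three apart. Give site $i$ the sign $e_{i-2}e_{i-1}$ if it is a head, and $e_i$ otherwise. Multiply the signs by independent uniform variables on $[0,1]$. Then, independently with probability $1/2$, replace each value by a fresh uniform variable on $[-1,1]$. For $N>1$, put independent copies on parallel lines.

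This field satisfies (A1)-(A3) with $J=[0,1]$. It is pairwise independent, so $K_n=0$ and the two-stage sample is i.i.d. Let $S$ be the sum of the observed signs, and $L$ the number of heads whose triple lies in $\Lambda$. Then $EL\sim n/8$, and conditioning on $T$ gives

$$Ee^{itS}=\cos^nt\;E\Big(1-\frac i8\tan^3t\Big)^L.$$

So $E\sin(S/\sqrt n)\sim-e^{-1/2}/(64\sqrt n)$, whereas this mean is zero for the i.i.d. sample. ∎

**Remark 2.** Take $N=1$ and the same heads. Draw $X_i$ uniformly from $J=[0,1]$ if $i$ or $i+1$ is a head, and from $[-1,0]$ otherwise. Then $Y=\bar X$ satisfies (A2) and (A3), but the number of observations in $J$ is even with probability $25/32$. When the bins tile $J$, the corresponding probability for $[Z]$ tends to $1/2$. So Theorem 2 fails if $\gamma=0$ is allowed.

**Proof of Theorem 2** Put $\tau^2=d/(nb)$. Map the chosen bins to $1,\dots,d$ and everything else to $0$. This preserves (A1)-(A3) and their constants. The cell probabilities satisfy $p_l\asymp b$ for $l\ge1$, and $p_0\ge c$. Thus $A/n\le C\tau^2$.

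Let $V^\circ$ be the count vector of the two-stage sample on this finite space. By Theorem 1, $d_{TV}(V,V^\circ)\le Cn^{-1/2}=o(\tau)$. It suffices to treat $V^\circ$.

*Upper bound.* Identify $y\in R^d$ with the centred function $l\mapsto y_l/p_l$. This is an isometry from $\|\cdot\|_\Sigma$ to $\|\cdot\|_2$, and it lets $D$ act on $R^d$.

Let $V_1$ and $V_2$ be the centred count vectors of the first $r$ and the next $m$ points. Then $mw=DV_1$. Given these points, $V^\circ-EV$ is a translated multinomial vector with $m$ trials, with $h=\bar w$, and with mean $V_1+V_2+m\bar w$.

Let $Z_1,Z_2,Z_3$ be independent centred Gaussian vectors with covariances $r\Sigma,m\Sigma,m\Sigma$. By (3) and the identity

$$r(I+D)\circ(I+D)+2mI=n(I+K_n),\tag{19}$$

we may take $Z-EV=(I+D)Z_1+Z_2+Z_3$.

Let $U_1,U_2,U$ be independent uniform vectors on $[-1/2,1/2]^d$. Compare $(V_1+U_1,V_2+U_2,V^\circ+U)$ with $(Z_1,Z_2,Z)$ by the chain rule for relative entropy. By Lemma 5 the first two components cost $C\tau^2$. They determine $V_1,V_2,U_1,U_2$. For the third component, apply Lemma 5 conditionally, with

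$$y=(I+D)U_1+U_2+m(w-\bar w).$$

By (9) and (10), $E\|y\|_\Sigma^2/m\le C\tau^2$ and $E\sum_l\bar w(l)^2\le CE\|w\|_2^2/b\le C\tau^2$. Rounding cannot increase relative entropy, so

$$\mathrm{KL}(V^\circ\,\|\,[Z])\le C\tau^2.\tag{20}$$

Pinsker's inequality gives the upper bound.

*Lower bound.* We detect the skewness of the counts. Put $\lambda_l=np_l$ and

$$T(v)=d^{-1/2}\sum_{l=1}^d\sin\frac{v_l-\lambda_l}{\sqrt{\lambda_l}}.$$

Fix $l$ and let $t=\lambda_l^{-1/2}$. All estimates below are uniform in $l$ and in the choice of bins. With $\phi=1_{\{l\}}-p_l$,

$$V_l^\circ-\lambda_l=\sum_{j\le r}(\phi+p_lD_l)(\xi_j)+\sum_{r<j\le r+m}\phi(\xi_j)+B+mp_l(\bar w-w)(l).$$

Here $B$ is conditionally a centred binomial variable with parameters $m$ and $p_l(1+\bar w(l))$. By (10), the last term has $L^1$ norm $O(1/n)$.

At $t$, the characteristic function of a centred Bernoulli variable has derivative $O(t^2)$ in its parameter. So replacing the parameter of $B$ by $p_l$ changes the characteristic function of the sum by at most

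$$CE|\bar w(l)|\le Cn^{-1/2}b^{-1/4}=o(t).$$

What remains is a sum of $n$ independent centred variables. Since $\|p_lD_l\|_4\le p_l^{3/4}\|D\|_4$, each has second and third moments $p_l(1+o(1))$ and fourth moment $O(p_l)$. The logarithm of the characteristic function at $t$ thus has real part $-1/2+o(1)$ and imaginary part $-t/6+o(t)$. Consequently,

$$E\sin\big(t(V_l^\circ-\lambda_l)\big)=-\big(e^{-1/2}/6+o(1)\big)t.$$

On the Gaussian side,

$$\sin\big(t([Z_l]-\lambda_l)\big)=\sin\big(t(Z_l-\lambda_l)\big)+t([Z_l]-Z_l)\cos\big(t(Z_l-\lambda_l)\big)+O(t^2).$$

The first term has mean zero. The second has mean $O(t^2)$ by integration by parts, because $[z]-z$ has a bounded primitive and $\mathrm{Var}Z_l\asymp t^{-2}$. Summing over $l$ gives

$$|ET(V^\circ)-ET([Z])|\ge c_1\tau.\tag{21}$$

It remains to truncate $T$. Suppose that $\tau\le1$. By (9), the covariance of $(Z_l/\sqrt{\lambda_l})_l$ is bounded in operator norm, and $T$ is a 1-Lipschitz function of this vector. Also $ET(Z)=0$ and $|T([Z])-T(Z)|\le C\tau$. Gaussian concentration gives $P(|T([Z])|>u)\le Ce^{-cu^2}$.

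Let $T_L$ be $T$ truncated to $[-L,L]$, and let $\Delta=T-T_L$. There are positive numbers $\epsilon_L\to0$, not depending on $n$, such that

$$\log E\exp\{u(\Delta([Z])-E\Delta([Z]))\}\le\epsilon_L^2u^2\qquad(|u|\le1).$$

By (20) and the variational inequality for relative entropy, for $0<u\le1$,

$$|E\Delta(V^\circ)-E\Delta([Z])|\le C\tau^2/u+\epsilon_L^2u.$$

Fix $L$ with $\epsilon_L\le1$ and $(C+1)\epsilon_L\le c_1/2$. If $\tau\le\epsilon_L$, take $u=\tau/\epsilon_L$. Then (21) yields $2L\,d_{TV}(V^\circ,[Z])\ge c_1\tau/2$.

If $\tau>\epsilon_L$, discard bins until $\epsilon_L/2\le\tau\le\epsilon_L$. This is possible since $nb\to\infty$, and it does not increase $d_{TV}(V,[Z])$. ∎

**Proof of Theorem 3** By Theorem 1 and maximal coupling, it is enough to treat the two-stage sample.

On $J^2$, (A4), (9) and the $L^2$ interpolation inequality between a function and its second derivative give

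$$\|\partial_x\kappa_{\mathbf v}\|_{L^2(J^2)}\le C\|\kappa_{\mathbf v}\|_2^{1/2}\le C\|\mathbf v\|^{-\theta/4}.$$

This is summable, so $\|\partial_xK_n\|_{L^2(J^2)}\le C$. Since $K_n1=0$, for $x\in J$ we have

$$K_nu(x)=\int_JK_n(x,y)\big(u(y)-u(\dagger)\big)f(y)\,dy.$$

As $\mu(\{\dagger\})>0$, it follows that $K_nu$ has variation at most $C\|u\|_2$ on $\mathbb X$. By (11), so does $Du$. In particular the functions $(I+D)\phi_t$ have uniformly bounded variation.

We use the theorem of [8] in the following form. For each $k\ge2$, the empirical distribution function $F_k$ of $k$ independent uniform variables can be coupled with a Brownian bridge $B$ so that

$$P\Big(\sup_u|k(F_k(u)-u)-\sqrt kB(u)|>C\log k\Big)\le1/k.$$

Apply it to the first $r$ and the next $m$ points, using quantile transformation and integration by parts. We obtain independent $\mu$-Brownian bridges $B_1,B_2$ such that, uniformly in $t$ and outside probability $C/n$,

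$$\sum_{j\le r}(I+D)\phi_t(\xi_j)+\sum_{r<j\le r+m}\phi_t(\xi_j)=\sqrt rB_1((I+D)\phi_t)+\sqrt mB_2(\phi_t)+O(\log n).\tag{22}$$

Let $\mathcal F$ be generated by these points and bridges. Apply the theorem conditionally on $\mathcal F$ to the last $m$ points. This gives a process $B^g$ which is conditionally a $g\mu$-Brownian bridge, with

$$\sum_{j>r+m}\phi_t(\xi_j)=\sqrt mB^g(\phi_t)+m\langle\phi_t,\bar w\rangle+O(\log n)\tag{23}$$

outside probability $C/n$. By (10), $m\|w-\bar w\|_1\le1$ outside probability $C/n$. So the middle term is $\sum_{j\le r}D\phi_t(\xi_j)+O(1)$.

The covariance of $B^g$ is random, and we remove this dependence next. With $\chi$ an independent standard normal variable, set

$$W(u)=B^g(u/\sqrt g)+\chi\int u\sqrt g\,d\mu.$$

Given $\mathcal F$, this is a centred Gaussian process with covariance $\langle u,u'\rangle$. It is therefore independent of $\mathcal F$. Moreover,

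$$B^g(\phi_t)-W(\phi_t)=W((\sqrt g-1)\phi_t)-\chi\langle\phi_t,\bar w\rangle.$$

Conditionally, $t\mapsto W((\sqrt g-1)1_{[\min J,t)})$ is a time-changed Brownian motion run for time at most $\|\bar w\|_2^2$. The remaining parts are bounded multiples of two Gaussian variables with variances at most $\|\bar w\|_2^2$. Hence, outside probability $C/n$,

$$\sup_t|B^g(\phi_t)-W(\phi_t)|\le C\|w\|_2\sqrt{\log n}.$$

Finally, $m\|w\|_2=\sup_{\|u\|_2\le1}\sum_{j\le r}Du(\xi_j)$. By the variation bound and the Dvoretzky-Kiefer-Wolfowitz inequality, this is at most $C\sqrt{n\log n}$ outside probability $C/n$. Thus $B^g$ may be replaced by $W$ in (23). Combining this with (22) proves (8) for

$$G_n(t)=\sqrt rB_1((I+D)\phi_t)+\sqrt mB_2(\phi_t)+\sqrt mW(\phi_t).$$

This process is Gaussian, and it has the required covariance by (3) and (19). ∎

**Proof of Corollary 1** The polygon on $J_n$ and the counts of the $d\asymp1/b$ bins in $J$ determine each other. So 1) follows from Theorem 2.

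By (3) and (9), $\mathrm{Var}f_n(x)\asymp(nb)^{-1}$ uniformly on $J_n$. Rounding moves $g_n$ by at most $1/(2nb)$, which is $O((nb)^{-1/2})$ standard deviations. Theorem 2 with $d=2$ now gives 2).

For 3), take $Z_k=Ev_k+G_n(kb)-G_n((k-1)b)$ in Theorem 3. This proves the coupling bound for all $b$ at once. Outside the exceptional event it gives $\sup_{J_n}|S_n-S_n^G|\le\epsilon:=C\log n/\sqrt{nb}$. By [17, Corollary 2.1], a separable centred Gaussian process $G$ with unit variances and almost surely finite supremum satisfies

$$\sup_uP\big(\big|\sup|G|-u\big|\le\epsilon\big)\le4\epsilon\,(1+E\sup|G|).$$

Here $E\sup|S_n^G|\le CE\max_k|Z_k-EZ_k|/\sqrt{nb}\le C\sqrt{\log n}$, which finishes the proof. ∎

**Proof of Proposition 1** In each case $f$ is bounded, positive and continuous, so any compact interval $J$ is allowed.

1) Given $W$, the law of $\bar X_{\mathbf i}$ lies between $\delta(W_{\mathbf i})\mu$ and $M\mu$, for a constant $M$ and a measurable $\delta$ with values in $(0,1)$. Put $Y_{\mathbf i}=*$ with probability $\delta(W_{\mathbf i})$, and otherwise draw it from the normalized residual law. Do this independently over sites. Then (A1) and (A2) hold, and $Y$ inherits (1) from $W$.

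2) Write $X$ as the sum of a Gaussian field $W$ and independent white noise, with the covariance operator of $W$ still bounded below. The sum of the squared canonical correlations between $W_S$ and $W_{S'}$ is at most

$$C\sum_{\mathbf i\in S,\,\mathbf j\in S'}\mathrm{Cov}(W_{\mathbf i},W_{\mathbf j})^2\le C\min\{\mathrm{Card}(S),\mathrm{Card}(S')\}\,\mathrm{dist}(S,S')^{N-2\rho}.$$

When this sum is at most $1/2$, it bounds the mutual information. Pinsker's inequality gives (1) with $\theta=\rho-N/2$, so case 1) applies. The correlations of $X$ at nonzero lags stay away from $\pm1$, which gives (A4).

3) Call two sites neighbours if they lie within the range of the field. Attach i.i.d. uniform labels to the sites, and *select* those whose label exceeds the labels of all neighbours. Given the labels and the values at unselected sites, the selected values are independent.

Fix a compact interval $J'$ disjoint from $J$. Call a selected site *active* if all its neighbours have values in $J'$. This event has positive probability. At an active site, compactness shows that the conditional $\mu$-density $\varrho_{\mathbf i}$ of $\bar X_{\mathbf i}$ is at least some constant $2\delta>0$. Independently at each active site, put $Y_{\mathbf i}=*$ with probability $\delta/\varrho_{\mathbf i}(\bar X_{\mathbf i})\le1/2$. In all other cases put $Y_{\mathbf i}=\bar X_{\mathbf i}$. This gives (A1). Since $Y$ is a finite-range function of $X$ and i.i.d. noise, (A3) holds.

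For (A2), condition on all labels, and on the values of $X$ and the stars away from $\mathbf 0$. If a neighbour carries $*$, then $\bar X_{\mathbf 0}=\dagger$, which is an atom of $\mu$. Otherwise the conditional density of $X_{\mathbf 0}$ is the one-site density, multiplied by boundedly many terms in $[1/2,1]$ and renormalized. It is therefore bounded. ∎

## 5. Conclusion

Under splitting, bounded conditional densities and β-mixing with $\theta>4N$, the frequency polygon on $J_n$ approaches its rounded Gaussian counterpart in total variation at the exact rate $\min\{1,(nb^2)^{-1/2}\}$, provided $b\to0$ and $nb\to\infty$. With smooth marginal and pair densities, the Komlós-Major-Tusnády rate holds as well. The dimension and the mixing exponent affect only the constants. We have not shown that $4N$ is the smallest possible mixing threshold, and we have not treated the estimation of the covariance.

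## References

[1] Scott, D.W. (1985) Frequency Polygons: Theory and Application. *Journal of the American Statistical Association*, **80**, 348-354.

[2] Carbon, M., Francq, C. and Tran, L.T. (2010) Asymptotic Normality of Frequency Polygons for Random Fields. *Journal of Statistical Planning and Inference*, **140**, 502-514.

[3] El Machkouri, M. (2013) On the Asymptotic Normality of Frequency Polygons for Strongly Mixing Spatial Processes. *Statistical Inference for Stochastic Processes*, **16**, 193-206.

[4] Yang, S.C., Yang, X., Xing, G.D. and Li, Y.M. (2018) The Rate of Asymptotic Normality of Frequency Polygon Density Estimation for Spatial Random Fields. *Open Journal of Statistics*, **8**, 962-973.

[5] El Machkouri, M. (2014) Kernel Density Estimation for Stationary Random Fields. *ALEA*, **11**, 259-279.

[6] Carter, A.V. (2002) Deficiency Distance between Multinomial and Multivariate Normal Experiments. *Annals of Statistics*, **30**, 708-730.

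[7] Ouimet, F. (2021) A Precise Local Limit Theorem for the Multinomial Distribution and Some Applications. *Journal of Statistical Planning and Inference*, **215**, 218-233.

[8] Komlós, J., Major, P. and Tusnády, G. (1975) An Approximation of Partial Sums of Independent RV's, and the Sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **32**, 111-131.

[9] Berkes, I. and Philipp, W. (1977) An Almost Sure Invariance Principle for the Empirical Distribution Function of Mixing Random Variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **41**, 115-137.

[10] Dedecker, J., Merlevède, F. and Rio, E. (2014) Strong Approximation of the Empirical Distribution Function for Absolutely Regular Sequences in $R^d$. *Electronic Journal of Probability*, **19**, No. 9.

[11] Neumann, M.H. (1998) Strong Approximation of Density Estimators from Weakly Dependent Observations by Density Estimators from Independent Observations. *Annals of Statistics*, **26**, 2014-2048.

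[12] Han, Y. and Niles-Weed, J. (2024) Approximate Independence of Permutation Mixtures. arXiv:2408.09341.

[13] Nummelin, E. (1978) A Splitting Technique for Harris Recurrent Markov Chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **43**, 309-318.

[14] Götze, F. and Hipp, C. (1983) Asymptotic Expansions for Sums of Weakly Dependent Random Vectors. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **64**, 211-239.

[15] Tikhomirov, A.N. (1980) On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables. *Theory of Probability and Its Applications*, **25**, 790-809.

[16] Hoeffding, W. (1948) A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics*, **19**, 293-325.

[17] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014) Anti-Concentration and Honest, Adaptive Confidence Bands. *Annals of Statistics*, **42**, 1787-1818.
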